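\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\KK}{\mathbb K}
\newcommand{\EE}{\mathbb E}
\newcommand{\DD}{\mathcal D}
\newcommand{\BB}{\mathcal B}
\newcommand{\Pair}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
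\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Smoothing with old gradients: an additive oracle complexity bound for composite minimization with a nonlinear operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of $f+g+h\circ M$ on a domain of diameter $R$ in a Hilbert space. Here $g$ is convex, $h$ is a convex max-type function on $\RR^m$, and $M$ is a nonlinear operator such that $f+\Pair{y}{M(\cdot)}$ is convex with $L$-Lipschitz gradient for every admissible dual vector $y$. This covers the maximum of $m$ smooth convex functions, and problems with $m$ smooth convex constraints and a known multiplier bound. An oracle call returns function values, the gradient of $f$ and one vector--Jacobian product of $M$. The functions $g$ and $h$ are known, and computations with them are not counted. To reach accuracy $\varepsilon$, existing methods either use of order $1/\varepsilon$ calls or multiply the accelerated count $R\sqrt{L/\varepsilon}$ by $m$. We give a deterministic method that uses $\mathcal O(R\sqrt{L/\varepsilon})$ calls \emph{plus} $m$ times a polylogarithmic factor. Together with classical bounds, this determines the deterministic complexity in infinite dimension for every $m$, up to that factor. The method combines homotopy smoothing with old gradients, and it charges every recomputed gradient to a decrease of the smoothed objective.
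\end{abstract}

\section{Introduction}

A convex model with several smooth constraints, or with a worst case over several smooth losses, is nonsmooth only through an outer function of finitely many variables. We ask how many derivative evaluations this nonsmoothness costs. Our setting is the following.

\begin{problem}\label{p1}
Let $\HH$ be a real Hilbert space and let $g\colon\HH\to(-\infty,+\infty]$ be proper, lower semicontinuous and convex. Let $Y\subset\RR^m$ be nonempty, compact and convex, let $\psi\colon Y\to\RR$ be continuous and convex, and set
$h(z)=\max_{y\in Y}\{\Pair{y}{z}-\psi(y)\}$.
Let $f\colon\HH\to\RR$ and $M\colon\HH\to\RR^m$ be differentiable. Suppose that, for positive constants $L,R,G,D$,
\begin{enumerate}
\item\label{p1i} for every $y\in Y$, the function $\varphi_y=f+\Pair{y}{M(\cdot)}$ is convex and has $L$-Lipschitz gradient on $\HH$;
\item $\dom g$ has diameter at most $R$, $Y$ has diameter at most $D$, and $\norm{M'(x)}\le G$ on $\dom g$.
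\end{enumerate}
Given $\varepsilon>0$, find an $\varepsilon$-solution, that is, a point $x$ with $F(x)-F^\star\le\varepsilon$, of
\begin{equation}
F^\star=\min_{x\in\HH}\big\{F(x)=f(x)+g(x)+h(M(x))\big\}.
\end{equation}
\end{problem}

The set $\mathcal P^\star$ of minimizers is nonempty because $\dom g$ is bounded. If only a bound on the distance to a minimizer is known, one adds the indicator of a ball to $g$. When $Y$ is the simplex and $\psi=0$, the last term is $\max_i M_i(x)$. When $Y$ is a truncated cone, it is an exact penalty for constraints such as $M_i(x)\le0$.

A method knows $g$, $Y$, $\psi$ and the four constants. It learns about $f$ and $M$ through \emph{calls} to the oracle
\begin{equation}\label{oracle}
(x,y)\in\HH\times\RR^m\ \longmapsto\ \big(f(x),\ \nabla f(x),\ M(x),\ M'(x)^*y\big).
\end{equation}
This is the information used by smoothing, augmented Lagrangian and primal-dual methods. With reverse-mode differentiation, a call costs a constant number of evaluations of $f$ and $M$ \cite{GW}, whereas the full Jacobian $M'(x)$ takes $m$ calls. We count only calls. All other computations are free and exact.

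One classical approach is Nesterov's smoothing \cite{Nes05}, which replaces $h$ by a smooth function and applies an accelerated gradient method. It needs
\begin{equation}\label{old1}
\mathcal O\big(R\sqrt{L/\varepsilon}+GDR/\varepsilon\big)
\end{equation}
calls. For linear $M$, versions with a decreasing smoothing parameter were developed by Tran-Dinh, Fercoq and Cevher \cite{TFC} and by Nguyen, Fercoq and Cevher \cite{NFC}. The second of these papers also reuses an old gradient of $f$ until a test fails. It proves that the rate is preserved, but it does not quantify the saving. The term $1/\varepsilon$ in \eqref{old1} cannot be avoided when $m$ is large \cite{Nem92,OX}.

A second approach keeps the accelerated rate. Methods that linearize $M$ inside $h$ need $\mathcal O(R\sqrt{L/\varepsilon})$ iterations, see \cite[Section~2.3]{Nes04} and \cite{Lan15,DN,ZL}. Each iteration uses a full Jacobian, so the number of calls is
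\begin{equation}\label{old2}
\mathcal O\big(m\,R\sqrt{L/\varepsilon}\big).
\end{equation}
One can instead run a cutting-plane method in $y$ with an accelerated method in $x$ inside it \cite{Gladin,Xu}. This again gives a product. For example, Xu \cite{Xu} obtains $\mathcal O(m\sqrt\kappa\,|\log\varepsilon|^3)$ for strongly convex problems with condition number $\kappa$ and $m$ constraints.

If $M$ is linear, the product is easy to avoid, since $m$ calls reveal $M$ once and for all. If $M$ is nonlinear, the Jacobian changes at every iteration. We prove that the product can be replaced by a sum all the same. Set
\begin{equation}\label{Lambda}
\Omega=LR^2+2GDR\qquad\text{and}\qquad\Lambda=\log(2+m+\Omega/\varepsilon).
\end{equation}
For $\varepsilon<\Omega$, Theorem~\ref{main} solves Problem~\ref{p1} deterministically with
\begin{equation}\label{new}
\mathcal O\big(R\sqrt{L/\varepsilon}+m\Lambda^7\big)
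\end{equation}
calls. Thus, over the whole run, the nonsmooth term costs no more than a polylogarithmic number of Jacobians. When $m$ is of order $\varepsilon^{-1/2}$ and the other constants are fixed, both \eqref{old1} and \eqref{old2} are of order $\varepsilon^{-1}$, while \eqref{new} is of order $\varepsilon^{-1/2}$ up to logarithms. Under quadratic growth with modulus $\mu$, the first term becomes $\sqrt{L/\mu}\,\log(2\Omega/\varepsilon)$. Theorem~\ref{opt} shows that, in infinite dimension, the better of \eqref{old1} and \eqref{new} is optimal among deterministic methods up to the factor $\Lambda^7$. We are not aware of an earlier additive bound for nonlinear $M$.

Our starting point is the combination of homotopy smoothing and old gradients in \cite{NFC}. We smooth $h$ by integrating over $Y$, which attaches a probability measure on $Y$ to every $x$. The gradient of $\varphi_y$ at the mean of this measure is recomputed at each iteration, and old gradients describe its dependence on $y$. The key fact is Lemma~\ref{link}: after one midpoint comparison, the squared change of the Jacobian between two iterates, averaged over such a measure, is at most a multiple of the decrease of the smoothed objective. This holds however far apart the iterates are. With smoothing parameter $\beta$, the total decrease is only $\mathcal O(\beta m\Lambda)$, and this limits the number of gradients that must be recomputed.

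Several tools come from earlier work. The smoothing is the one underlying the entropic barrier of Bubeck and Eldan \cite{BE}. Its Frobenius-norm stability was related to isoperimetry by Laddha, Lee and Vempala \cite{LLV}. Counting failures of a matrix model by a Frobenius potential in local norms is the technique of Karmarkar, O'Carroll and Sidford \cite{KOS} for a fixed matrix. Our corrections are adjoint Broyden updates \cite{SGW}, arranged on a dyadic schedule as in interior point methods \cite{LV}. The alternative between a descent step and a cut follows accelerated level methods \cite{Lan15}; see also \cite{OG}.

Section~\ref{sec:prelim} collects the properties of the smoothing. Section~\ref{sec:main} contains the algorithms and their analysis, and Section~\ref{sec:ex} treats two examples.

\medskip
\noindent\textbf{Notation.}
Constants hidden in $\mathcal O(\cdot)$ are absolute. The space $\RR^m$ is Euclidean, $|Y|$ is the volume of $Y$, and $\norm\cdot_{\rm F}$ is the Frobenius norm. We write
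\[
\DD_y(x,x')=\varphi_y(x)-\varphi_y(x')-\Pair{\nabla\varphi_y(x')}{x-x'},
\]
which is an affine function of $y$. For positive definite matrices $\Sigma$ and $\Sigma'$, we set $\Delta(\Sigma,\Sigma')=(\sum_i\log^2\nu_i)^{1/2}$, where the $\nu_i$ are the eigenvalues of $\Sigma\Sigma'^{-1}$.

\section{Preliminaries}\label{sec:prelim}

We use four published results, together with the fact that linear images of log-concave measures are log-concave.

\begin{lemma}\label{known}
The following hold.
\begin{enumerate}
\item\label{k1} {\rm\cite[Theorem~18.15]{BC}} For $y\in Y$ and $x,x'\in\HH$,
\[
\tfrac1{2L}\norm{\nabla\varphi_y(x)-\nabla\varphi_y(x')}^2\le\DD_y(x,x')\le\tfrac L2\norm{x-x'}^2.
\]
\item\label{k2} {\rm\cite{BE}} A centered log-concave real random variable $\xi$ satisfies $|\EE\xi^3|\le2(\EE\xi^2)^{3/2}$.
\item\label{k3} {\rm\cite{Kl}} There is $C_m=\mathcal O(\log(m+1))$ such that every centered log-concave random vector $X$ in $\RR^m$ with identity covariance satisfies $\Var p(X)\le C_m\EE\norm{\nabla p(X)}^2$ for all polynomials $p$.
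\item\label{k4} {\rm\cite[Section~6.1]{Bh}} $\Delta$ is a metric, and every smooth path of positive definite matrices satisfies
$\Delta(\Sigma_0,\Sigma_1)\le\int_0^1\norm{\Sigma_t^{-1/2}\dot\Sigma_t\Sigma_t^{-1/2}}_{\rm F}\,dt$.
\end{enumerate}
\end{lemma}

We first put the problem in a convenient form.

\begin{lemma}\label{normal}
After $m$ calls, one can find $x^0$ with $F(x^0)-F^\star\le\Omega$ and rewrite $F$, without increasing $m$ or losing property~\ref{p1i} of Problem~\ref{p1}, so that $Y$ has nonempty interior and $M(\dom g)$ lies in the convex set
\[
Z=\big\{z\;:\;\Pair{y-y'}{z}-\psi(y)+\psi(y')\le\Omega\ \text{ for all } y,y'\in Y\big\}.
\]
One call for the new data costs at most two original calls.
\end{lemma}

\begin{proof}
Choose $a\in\dom g$ and compute $M'(a)$. Replacing $f$ and $M$ by their linearizations at $a$ gives a function between $F-LR^2/2$ and $F$, by Lemma~\ref{known}\ref{k1}. Let $x^0$ be a minimizer of this function.

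For $x\in\dom g$ and $y,y'\in Y$ we have $|\Pair{y-y'}{M(x)-M(a)}|\le GDR$. Hence the maximum defining $h(M(x))$ is attained in the compact convex set
\[
\big\{y\in Y\;:\;\Pair{y}{M(a)}-\psi(y)\ge h(M(a))-GDR\big\},
\]
on which $\Pair{\cdot}{M(x)}-\psi$ varies by at most $2GDR$. Replace $Y$ by this set. Then parametrize its affine hull as $y_0+P\RR^{m'}$ with $P$ a linear isometry, and replace $f$ by $\varphi_{y_0}$ and $M$ by $P^*M$. If $m'=0$, take instead $M=0$, $Y=[0,1]$ and $\psi$ constant.
\end{proof}

Up to Theorem~\ref{main} we work with these new data, and $\Omega$ keeps its value from \eqref{Lambda}.

\begin{definition}
For $\beta>0$, the smooth approximations of $h$ and $F$ are
\begin{equation}\label{smooth}
h_\beta(z)=\beta\log\Big(\frac1{|Y|}\int_Ye^{(\Pair yz-\psi(y))/\beta}\,dy\Big),\qquad F_\beta=f+g+h_\beta\circ M.
\end{equation}
Let $\mathbb P_z$ be the log-concave probability measure on $Y$ with density proportional to the integrand. Its mean is $y(z)=\nabla h_\beta(z)$, and its covariance $\Sigma(z)=\beta\nabla^2h_\beta(z)$ is positive definite. We set
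\[
\BB(z',z)=h_\beta(z')-h_\beta(z)-\Pair{y(z)}{z'-z}.
\]
\end{definition}

\begin{lemma}\label{sm}
Let $z,u\in\RR^m$ and write $|u|=\Pair{u}{\Sigma(z)u}^{1/2}$.
\begin{enumerate}
\item\label{s1} If $z\in Z$ and $t\in(0,1]$, then $h(z)-t\Omega-\beta m\log(1/t)\le h_\beta(z)\le h(z)$.
\item\label{s2} If $\lambda\in(0,1/2]$, then $\BB(z+u,z)\ge\lambda|u|-\lambda^2\beta$. If $|u|\le\beta/2$, then $\BB(z+u,z)\le|u|^2/\beta$.
\item\label{s3} If $\Pair{w}{\Sigma(z)^{-1}w}\le1$, then $y(z)+w\in Y$.
\item\label{s4} If $z,z'\in Z$ and $\beta\le\Omega/2$, then
\[
\Delta\big(\Sigma(z),\Sigma(z')\big)^2\le\chi\,\BB(z',z)/\beta,\qquad\text{where }\chi=36\,C_m\log(\Omega/\beta).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{s1} The upper bound is clear. Let $y^\star$ attain the maximum defining $h(z)$. The set $(1-t)y^\star+tY$ has volume $t^m|Y|$, and by concavity $\Pair{\cdot}{z}-\psi\ge h(z)-t\Omega$ on it.

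\ref{s2} Assume $u\ne0$, and let $v(t)$ be the variance of $\Pair yu/\beta$ under $\mathbb P_{z+tu}$. Its derivative is the third centered moment. Lemma~\ref{known}\ref{k2} and Taylor's formula give
\begin{equation}\label{sc}
\big|(v^{-1/2})'\big|\le1,\qquad\BB(z+u,z)=\beta\int_0^1(1-t)v(t)\,dt.
\end{equation}
With $s=|u|/\beta=\sqrt{v(0)}$, we get $v(t)\ge s^2/(1+ts)^2$ on $[0,1]$, and $v(t)\le s^2/(1-ts)^2$ if $s<1$. After integration,
\begin{equation}\label{omega}
s-\log(1+s)\le\BB(z+u,z)/\beta\le-s-\log(1-s),
\end{equation}
where the upper bound requires $s<1$. To conclude, note that $s-\log(1+s)\ge\lambda s+\lambda+\log(1-\lambda)$ and that $-t-\log(1-t)\le t^2$ on $[0,1/2]$.

\ref{s3} For $t>0$ we have $h_\beta(z+tu)-h_\beta(z)\le t\max_{y\in Y}\Pair yu$. Apply the lower bound in \eqref{omega} to $tu$, divide by $t$ and let $t\to\infty$. This yields $\Pair{y(z)}u+|u|\le\max_{y\in Y}\Pair yu$ for every $u$, which is the claim.

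\ref{s4} Take $u=z'-z\neq0$ and $\Sigma_t=\Sigma(z+tu)$. Let $y$ have law $\mathbb P_{z+tu}$ and put $X=\Sigma_t^{-1/2}(y-\EE y)$. For a symmetric matrix $W$, the Cauchy--Schwarz inequality and Lemma~\ref{known}\ref{k3} give
\[
\tr\big(W\Sigma_t^{-1/2}\dot\Sigma_t\Sigma_t^{-1/2}\big)=\Cov\big(\Pair X{WX},\Pair yu/\beta\big)\le2\norm W_{\rm F}\sqrt{C_mv(t)}.
\]
By Lemma~\ref{known}\ref{k4}, $\Delta(\Sigma_0,\Sigma_1)\le2\sqrt{C_m}\int_0^1\sqrt v$.

Put $\eta=\beta/\Omega$. Since $z,z'\in Z$, the function $\Pair\cdot u$ varies by at most $2\Omega$ on $Y$, so $v^{-1/2}\ge\eta$. Then \eqref{sc} gives $\sqrt{v(t)}\le2\sqrt{v(t-\eta)}$ for $t\in[1-\eta,1]$. Therefore
\[
\int_0^1\sqrt v\le3\int_0^{1-\eta}\sqrt v\le3\Big(\int_0^1(1-t)v(t)\,dt\Big)^{1/2}\Big(\int_0^{1-\eta}\frac{dt}{1-t}\Big)^{1/2},
\]
and the last integral equals $\log(\Omega/\beta)$.
\end{proof}

\section{Main results}\label{sec:main}

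\subsection{Presentation of the algorithms}

The method works in stages. A stage receives an accuracy $\delta\in(0,\Omega]$, a radius $R_0\in(0,R]$ and a point $\bar x^0$ such that
\begin{equation}\label{start}
F(\bar x^0)-F^\star\le2\delta\qquad\text{and}\qquad\dist(\bar x^0,\mathcal P^\star)\le R_0.
\end{equation}
It returns a $\delta$-solution. Its parameters are
\begin{equation}\label{param}
\begin{gathered}
\beta=\frac{\delta}{4m\log(4\Omega/\delta)},\qquad T=24m\log(4\Omega/\delta)+12R_0\sqrt{L/\delta},\qquad b=\frac\delta T,\\
\lambda=\sqrt{b/\beta},\qquad\tau=\frac{12}T,\qquad\rho=\frac1\tau\sqrt{b/L},\qquad d=\lfloor\log_2(10T)\rfloor+1.
\end{gathered}
\end{equation}
They satisfy
\begin{equation}\label{param2}
\beta\le\Omega/2,\qquad\lambda\le1/2,\qquad\tau\le1/2,\qquad d\ge8,\qquad6b/\tau=\delta/2,\qquad R_0^2/\rho^2\le T.
\end{equation}
Lemma~\ref{sm}\ref{s1} with $t=\delta/(4\Omega)$ gives
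\begin{equation}\label{approx}
F-\delta/2\le F_\beta\le F.
\end{equation}

\noindent\textbf{Local norms.}
For $x\in\dom g$, set $\Sigma_x=\Sigma(M(x))$ and define the dual pair of norms
\[
|u|_x=\Pair u{\Sigma_xu}^{1/2},\qquad\norm w_x=\Pair w{\Sigma_x^{-1}w}^{1/2}.
\]
Let $V(x,x')$ be the span of the eigenvectors of $\Sigma_x\Sigma_{x'}^{-1}$ with eigenvalue at most $e^{2/d}$. Diagonalizing the two quadratic forms simultaneously shows that
\begin{equation}\label{V}
\norm w_{x'}\le e^{1/d}\norm w_x\ \text{ on }V(x,x'),\qquad\codim V(x,x')\le\tfrac14d^2\Delta(\Sigma_x,\Sigma_{x'})^2.
\end{equation}
These objects depend only on values of $M$.

\medskip
\noindent\textbf{Old gradients.}
A stage produces points $\bar x^0,\bar x^1,\dots$. We write $J_n=M'(\bar x^n)^*$ and $\norm\cdot_n=\norm\cdot_{\bar x^n}$. For $n\ge1$, let $\pi(n)$ be $n$ minus the largest power of two that divides $n$.

Each index $n$ has a subspace $V_n\subset\RR^m$, which may shrink during the stage. Let $Q_n$ be the projection onto $V_n$ that is orthogonal for $\norm\cdot_n$. The algorithm knows $J_n$ on $\ker Q_n$. On $V_n$ it uses the information stored at index $\pi(n)$. Thus its approximation of $J_n$ is
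\begin{equation}\label{table}
A_0=J_0,\qquad A_n=J_n(I-Q_n)+A_{\pi(n)}Q_n,
\end{equation}
always formed with the current subspaces. We call $w\in\RR^m$ \emph{accurate} at $n$ if
\begin{equation}\label{acc}
\norm{J_nw-A_nw}\le\sqrt{L\beta}\,\norm w_n.
\end{equation}
This test costs one call. An inaccurate vector is passed to Algorithm~\ref{refresh}.

\begin{algorithm}[ht]
\caption{Refreshing the old gradients}\label{refresh}
\begin{algorithmic}[1]
\STATE Inputs: an index $n$ and a vector $w$. Set $i=n$.
\WHILE{$i>0$}
\STATE $w\leftarrow Q_iw$
\STATE Compute $J_iw$, and replace $V_i$ by the $\norm\cdot_i$-orthogonal complement of $w$ in $V_i$.
\STATE $i\leftarrow\pi(i)$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\noindent\textbf{One iteration.}
Let $\bar x=\bar x^n$ be the current point and $\bar y=y(M(\bar x))$. The algorithm also keeps a point $\tilde x\in\dom g$, and it sets $\hat x=(1-\tau)\bar x+\tau\tilde x$. Define
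\begin{align}
S(x)&=\max_{\norm w_n\le\lambda}\big\{\varphi_{\bar y+w}(x)-\varphi_{\bar y+w}(\bar x)\big\}+g(x)-g(\bar x),\label{S}\\
\Psi(x,w)&=\varphi_{\bar y+w}(\hat x)-\varphi_{\bar y+w}(\bar x)+\tau\Pair{\nabla\varphi_{\bar y}(\hat x)+A_nw}{x-\tilde x}+\tau\big(g(x)-g(\bar x)\big).\label{Psi}
\end{align}
The function $\Psi$ is known after one call at $(\hat x,\bar y)$. The auxiliary problem is
\begin{equation}\label{aux}
\min_{x\in\dom g,\ \norm{x-\tilde x}\le\rho}\ \max_{\norm w_n\le\lambda}\ \Psi(x,w).
\end{equation}
It has a saddle point by the minimax theorem. Indeed, $\Psi$ is affine in $w$, which ranges over a compact set, and it is convex in $x$ with weakly compact sublevel sets. Finally, for $y\in Y$ we set
\begin{equation}\label{ell}
\ell_y(x)=F_\beta(\bar x)-b+\varphi_y(\hat x)+\Pair{\nabla\varphi_y(\hat x)}{x-\hat x}-\varphi_y(\bar x)+g(x)-g(\bar x).
\end{equation}

\begin{algorithm}[ht]
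\caption{One stage of smoothing with old gradients}\label{stage}
\begin{algorithmic}[1]
\STATE Inputs: $\bar x^0$, $\delta$, $R_0$. Set $n=0$, $\tilde x=\bar x^0$, $\mathcal C=\HH$ and $V_0=\{0\}$. Compute $J_0$.
\LOOP
\STATE Set $\bar x=\bar x^n$ and find a saddle point $(x^\flat,w^\flat)$ of \eqref{aux}.
\STATE Set $x^+=(1-\tau)\bar x+\tau x^\flat$, and let $w^+$ attain the maximum defining $S(x^+)$.
\IF{$S(x^+)\le-b$}
\STATE \emph{Descent.} Set $\theta=\min\{1,\lambda\beta/(2|M(x^+)-M(\bar x)|_{\bar x})\}$ and $x'=\bar x+\theta(x^+-\bar x)$.
\STATE Set $n\leftarrow n+1$ and $x^\circ=(\bar x^{\pi(n)}+x')/2$.
\STATE Let $\bar x^n$ be a minimizer of $F_\beta$ on $\{x',x^\circ\}$.\label{mid}
\STATE Set $V_n=V(\bar x^n,\bar x^{\pi(n)})\cap V(\bar x^n,x^\circ)$ and compute $J_n$ on a basis of $\ker Q_n$.\label{eager}
\ELSIF{$w^+$ or $w^\flat$ is not accurate at $n$}
\STATE \emph{Refresh.} Run Algorithm~\ref{refresh} with $n$ and one such vector.
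\ELSE
\STATE \emph{Cut.} Set $\mathcal C\leftarrow\mathcal C\cap\{x:\ell_{\bar y+w^\flat}(x)\le F_\beta(\bar x)-\delta/2\}$.
\STATE If $\mathcal C$ has no point within distance $R_0$ of $\bar x^0$, \textbf{return} $\bar x$.
\STATE Let $\tilde x$ be the projection of $\bar x^0$ onto $\mathcal C$.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

A stage is given in Algorithm~\ref{stage}, with $\theta=1$ if $M(x^+)=M(\bar x)$. After the first cut, $\mathcal C$ is a closed convex subset of $\dom g$. Hence every point of $\HH$ that the algorithm generates lies in $\dom g$.

\begin{remark}
An iteration uses at most five calls, apart from those in Step~\ref{eager} and in Algorithm~\ref{refresh}. Two are at $\hat x$ and $x^+$. A descent uses two more, at $x'$ and $x^\circ$. Otherwise two calls test \eqref{acc}, and a cut uses one more to form \eqref{ell}.
\end{remark}

\subsection{Number of descents and cuts}

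\begin{lemma}\label{descent}
In every descent, $F_\beta(x')\le F_\beta(\bar x)-b/4$. There are at most $10T$ descents.
\end{lemma}

\begin{proof}
Put $z=M(\bar x)$, $u=M(x^+)-z$ and $|u|=|u|_{\bar x}$. For every $y\in Y$, convexity gives $\varphi_y(x')\le(1-\theta)\varphi_y(\bar x)+\theta\varphi_y(x^+)$. Inserting this in the integral \eqref{smooth}, we obtain
\[
f(x')+h_\beta(M(x'))\le(1-\theta)f(\bar x)+\theta f(x^+)+h_\beta(z+\theta u).
\]
Moreover $\theta|u|\le\lambda\beta/2$, and
\[
S(x^+)=(f+g)(x^+)-(f+g)(\bar x)+\Pair{\bar y}u+\lambda|u|.
\]
The convexity of $g$ and Lemma~\ref{sm}\ref{s2} now yield
\[
F_\beta(x')-F_\beta(\bar x)\le\theta\big(S(x^+)-\lambda|u|\big)+\theta^2|u|^2/\beta\le-\theta b-\theta\lambda|u|/2.
\]
Either $\theta=1$ or $\theta\lambda|u|/2=b/4$, which proves the first claim. By \eqref{start} and \eqref{approx},
\begin{equation}\label{total}
F_\beta(\bar x^0)-\inf F_\beta\le5\delta/2.
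\end{equation}
Step~\ref{mid} selects a point at least as good as $x'$, so there are at most $10\delta/b=10T$ descents.
\end{proof}

\begin{lemma}\label{cut}
In every cut, the function $\ell=\ell_{\bar y+w^\flat}$ satisfies $\ell\le F_\beta$ on $\HH$, and $\ell(x)>F_\beta(\bar x)-\delta/2$ whenever $\norm{x-\tilde x}\le\rho$. There are at most $T+1$ cuts.
\end{lemma}

\begin{proof}
Put $y=\bar y+w^\flat$, which belongs to $Y$ by Lemma~\ref{sm}\ref{s3}. Lemma~\ref{sm}\ref{s2} and the convexity of $\varphi_y$ give
\[
F_\beta\ge F_\beta(\bar x)-b+S\ge\ell.
\]

We next compare the Jacobians at $\bar x$ and $\hat x$. Let $a=\DD_{\bar y}(\bar x,\hat x)$. If $\norm w_n\le1$, then $\bar y\pm w\in Y$, so the two numbers $\DD_{\bar y\pm w}(\bar x,\hat x)$ are nonnegative and have sum $2a$. In particular,
\begin{equation}\label{Dy}
\DD_y(\bar x,\hat x)\ge(1-\lambda)a\ge a/2.
\end{equation}
Furthermore, $(M'(\hat x)^*-J_n)w=(r_+-r_-)/2$, where $r_\pm=\nabla\varphi_{\bar y\pm w}(\hat x)-\nabla\varphi_{\bar y\pm w}(\bar x)$. By Lemma~\ref{known}\ref{k1},
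\begin{equation}\label{Jhat}
\norm{(M'(\hat x)^*-J_n)w}^2\le\tfrac12\big(\norm{r_+}^2+\norm{r_-}^2\big)\le2La.
\end{equation}

Let $\Psi^\sharp$ be the function \eqref{Psi} with $A_n$ replaced by $M'(\hat x)^*$. Let $x$ be feasible in \eqref{aux}. Both $w^+$ and $w^\flat$ are accurate, so for $w\in\{w^+,w^\flat\}$ the bounds \eqref{acc} and \eqref{Jhat} give
\[
|\Psi^\sharp(x,w)-\Psi(x,w)|\le\tau\rho\lambda\big(\sqrt{L\beta}+\sqrt{2La}\big)\le b+\sqrt{ab/2}.
\]
The vector $x^+-\hat x=\tau(x^\flat-\tilde x)$ has norm at most $\sqrt{b/L}$. Since the descent test failed, Lemma~\ref{known}\ref{k1} and the convexity of $g$ give
\[
-b<S(x^+)\le\Psi^\sharp(x^\flat,w^+)+b/2.
\]
The saddle point property gives $\Psi(x^\flat,w^+)\le\Psi(x,w^\flat)$. Combining the last three facts,
\begin{equation}\label{low}
\Psi^\sharp(x,w^\flat)>-7b/2-\sqrt{2ab}.
\end{equation}

Since $\tau(\tilde x-\hat x)=-(1-\tau)(\bar x-\hat x)$, expanding the definitions yields
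\[
\tau\big(\ell(x)-F_\beta(\bar x)+b\big)=\Psi^\sharp(x,w^\flat)+(1-\tau)\DD_y(\bar x,\hat x).
\]
By \eqref{Dy} and \eqref{low}, the right-hand side exceeds $-7b/2-\sqrt{2ab}+a/4\ge-11b/2$. As $\tau\le1/2$, it follows that
\[
\ell(x)>F_\beta(\bar x)-6b/\tau=F_\beta(\bar x)-\delta/2.
\]
Outside $\dom g$ we have $\ell=+\infty$, so this holds on the whole ball.

Thus a cut that does not end the stage moves $\tilde x$ by more than $\rho$. The new point belongs to the previous set $\mathcal C$, and the old point is the projection of $\bar x^0$ onto that set. Hence $\norm{\tilde x-\bar x^0}^2$ increases by at least $\rho^2$. This can happen at most $R_0^2/\rho^2\le T$ times.
\end{proof}

\subsection{Number of recomputed gradients}

For every index $n\ge1$ reached in the stage, set
\[
E_n=J_n-J_{\pi(n)},\qquad\gamma_n=\frac{F_\beta(\bar x^{\pi(n)})-F_\beta(\bar x^n)}{\beta},\qquad H_n=\sum_j\norm{E_nv_j}^2,
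\]
where $(v_j)$ is a $\norm\cdot_n$-orthonormal basis of the current subspace $V_n$. So $H_n$ is the squared Hilbert--Schmidt norm of $E_n$ on $V_n$. It does not depend on the basis, and it cannot increase when $V_n$ shrinks. The following lemma is the reason for the midpoint comparison in Step~\ref{mid}.

\begin{lemma}\label{link}
When $V_n$ is created, $\codim V_n\le4\chi d^2\gamma_n$ and $H_n\le16L\beta\gamma_n$.
\end{lemma}

\begin{proof}
Write $x=\bar x^{\pi(n)}$, and let $x'$ and $x^\circ=(x+x')/2$ be the points of the $n$th descent. Lemma~\ref{descent} gives $F_\beta(x')\le F_\beta(x)$, and Step~\ref{mid} gives $F_\beta(x^\circ)\ge F_\beta(\bar x^n)$. Therefore
\begin{equation}\label{jensen}
\tfrac12F_\beta(x)+\tfrac12F_\beta(x')-F_\beta(x^\circ)\le\beta\gamma_n.
\end{equation}
Let $z,z',z^\circ$ be the values of $M$ at $x,x',x^\circ$, and let $\bar z=(z+z')/2$. All four points lie in $Z$. The function
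\[
\zeta(y)=\tfrac12\varphi_y(x)+\tfrac12\varphi_y(x')-\varphi_y(x^\circ)=\tfrac12\DD_y(x,x^\circ)+\tfrac12\DD_y(x',x^\circ)
\]
is affine in $y$ and nonnegative on $Y$. The left-hand side of \eqref{jensen} equals
\begin{equation}\label{split}
\big[\tfrac12g(x)+\tfrac12g(x')-g(x^\circ)\big]+\tfrac12\BB(z,\bar z)+\tfrac12\BB(z',\bar z)+\BB(\bar z,z^\circ)+\zeta(y(z^\circ)).
\end{equation}
The five terms are nonnegative, so each is at most $\beta\gamma_n$.

By Lemma~\ref{sm}\ref{s4}, each of $\Sigma_x$, $\Sigma_{x'}$ and $\Sigma_{x^\circ}$ is within $\Delta$-distance $\sqrt{2\chi\gamma_n}$ of $\Sigma(\bar z)$. The squared distance between any two of them is thus at most $8\chi\gamma_n$. Since $\bar x^n\in\{x',x^\circ\}$, \eqref{V} shows that each of the two subspaces in Step~\ref{eager} has codimension at most $2\chi d^2\gamma_n$. This proves the first claim.

For either choice of $\bar x^n$ and every $y\in Y$, Lemma~\ref{known}\ref{k1} gives
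\begin{align*}
\norm{\nabla\varphi_y(\bar x^n)-\nabla\varphi_y(x)}^2&\le2\norm{\nabla\varphi_y(x)-\nabla\varphi_y(x^\circ)}^2+2\norm{\nabla\varphi_y(x')-\nabla\varphi_y(x^\circ)}^2\\
&\le8L\zeta(y).
\end{align*}
The vector on the left is an affine function of $y$ with linear part $E_n$. Let $y$ have law $\mathbb P_{z^\circ}$. A variance is at most a second moment and $\zeta$ is affine, so
\[
\tr(E_n\Sigma_{x^\circ}E_n^*)\le8L\,\EE\zeta(y)=8L\zeta(y(z^\circ))\le8L\beta\gamma_n.
\]
This trace is the squared Hilbert--Schmidt norm of $E_n$ on $(\RR^m,\norm\cdot_{x^\circ})$. By \eqref{V}, the inclusion of $(V_n,\norm\cdot_n)$ into that space has squared norm at most $e^{2/d}\le2$. The second claim follows.
\end{proof}

\begin{lemma}\label{count}
Let $\Gamma=10m\log(4\Omega/\delta)$. During a stage, Step~\ref{eager} uses at most $4\chi d^3\Gamma$ calls in total. There are at most $120d^2\Gamma$ refreshes, and each uses at most $d$ calls in Algorithm~\ref{refresh}.
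\end{lemma}

\begin{proof}
By Lemma~\ref{descent}, all indices are smaller than $2^d$. The intervals $(\pi(n),n]$ therefore have at most $d$ different lengths, and intervals of the same length are disjoint. Since $F_\beta(\bar x^n)$ decreases, \eqref{total} gives
\begin{equation}\label{sumgamma}
\sum_n\gamma_n\le d\,\frac{5\delta}{2\beta}=d\Gamma.
\end{equation}
Together with Lemma~\ref{link}, this proves the first claim.

Consider a refresh with inputs $n$ and $w$. We have $n\ge1$, because $A_0=J_0$. Let $n_1=n$ and $n_{i+1}=\pi(n_i)$, until $n_{k+1}=0$. Each application of $\pi$ removes one nonzero binary digit, so $k\le d$, and Algorithm~\ref{refresh} makes $k$ calls. The vectors it uses are $w_1=Q_{n_1}w$ and $w_{i+1}=Q_{n_{i+1}}w_i$, where the projections are those from before the refresh. Since $w_i\in V_{n_i}\subset V(\bar x^{n_i},\bar x^{n_{i+1}})$, \eqref{V} gives
\[
\norm{w_{i+1}}_{n_{i+1}}\le\norm{w_i}_{n_{i+1}}\le e^{1/d}\norm{w_i}_{n_i},\qquad\text{hence}\qquad\norm{w_i}_{n_i}\le e\norm w_n.
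\]
By \eqref{table}, $J_n-A_n=E_nQ_n+(J_{\pi(n)}-A_{\pi(n)})Q_n$. Iterating this identity,
\[
J_nw-A_nw=\sum_{i=1}^kE_{n_i}w_i.
\]
If $w_i\ne0$, removing it from $V_{n_i}$ lowers $H_{n_i}$ by $\norm{E_{n_i}w_i}^2/\norm{w_i}_{n_i}^2$. Since $w$ violates \eqref{acc}, the refresh lowers $\sum_jH_j$ by at least
\[
\frac1{e^2\norm w_n^2}\sum_{i=1}^k\norm{E_{n_i}w_i}^2\ge\frac{\norm{J_nw-A_nw}^2}{e^2d\,\norm w_n^2}>\frac{L\beta}{e^2d}.
\]
The sum $\sum_jH_j$ starts at zero, stays nonnegative, and increases only when an index is created. By Lemma~\ref{link} and \eqref{sumgamma}, its total increase is at most $16L\beta d\Gamma$. So there are at most $16e^2d^2\Gamma\le120d^2\Gamma$ refreshes.
\end{proof}

\subsection{Restarting and speed of convergence}

\begin{proposition}\label{onestage}
Suppose that \eqref{start} holds and that $\varepsilon/2\le\delta\le\Omega$. Then Algorithm~\ref{stage} returns a $\delta$-solution after $\mathcal O(R_0\sqrt{L/\delta}+m\Lambda^6)$ calls.
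\end{proposition}

\begin{proof}
Lemmas~\ref{descent}, \ref{cut} and~\ref{count} bound the number of iterations of each kind, so the algorithm stops. The number of calls is at most
\[
m+5(11T+1)+120(d+5)d^2\Gamma+4\chi d^3\Gamma.
\]
Since $LR_0^2\le\Omega$, we have $d=\mathcal O(\Lambda)$. Also $\chi=\mathcal O(\Lambda^2)$, $\Gamma=\mathcal O(m\Lambda)$ and $T=\mathcal O(m\Lambda+R_0\sqrt{L/\delta})$. This gives the stated count.

Let $x^\star\in\mathcal P^\star$ satisfy $\norm{x^\star-\bar x^0}\le R_0$. At termination $x^\star\notin\mathcal C$. So some cut, made at a point $\bar x^j$ with a function $\ell$, satisfies
\[
F_\beta(x^\star)\ge\ell(x^\star)>F_\beta(\bar x^j)-\delta/2.
\]
The output $\bar x$ has $F_\beta(\bar x)\le F_\beta(\bar x^j)$. By \eqref{approx},
\[
F(\bar x)\le F_\beta(\bar x)+\delta/2\le F_\beta(x^\star)+\delta\le F^\star+\delta.\qedhere
\]
\end{proof}

We now restart Algorithm~\ref{stage} with decreasing values of $\delta$, and hence of $\beta$.

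\begin{theorem}\label{main}
Consider Problem~\ref{p1} with the oracle \eqref{oracle}. Let $\Omega$ and $\Lambda$ be given by \eqref{Lambda}, and let $0<\varepsilon<\Omega$.
\begin{enumerate}
\item\label{m1} A deterministic method finds an $\varepsilon$-solution with
\[
\mathcal O\big(R\sqrt{L/\varepsilon}+m\Lambda^7\big)\quad\text{calls}.
\]
\item\label{m2} Suppose in addition that $F(x)-F^\star\ge\frac\mu2\dist(x,\mathcal P^\star)^2$ for all $x$, with $\mu>0$ known. Then a deterministic method finds an $\varepsilon$-solution with
\[
\mathcal O\big(\sqrt{L/\mu}\,\log(2\Omega/\varepsilon)+m\Lambda^7\big)\quad\text{calls}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $x^0$ be given by Lemma~\ref{normal}. For $s=1,\dots,\lceil\log_2(\Omega/\varepsilon)\rceil$, set $\delta_s=2^{-s}\Omega$, and let $x^s$ be the output of Algorithm~\ref{stage} with inputs $x^{s-1}$, $\delta_s$ and $R_s$. Here $R_s=R$ in case~\ref{m1}, and $R_s=\min\{R,2\sqrt{\delta_s/\mu}\}$ in case~\ref{m2}. By induction and Proposition~\ref{onestage}, \eqref{start} holds at every stage and $x^s$ is a $\delta_s$-solution. The last $\delta_s$ lies in $(\varepsilon/2,\varepsilon]$.

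There are $\mathcal O(\log(2\Omega/\varepsilon))=\mathcal O(\Lambda)$ stages, so the terms $m\Lambda^6$ add up to $\mathcal O(m\Lambda^7)$. In case~\ref{m1}, the terms $R_s\sqrt{L/\delta_s}$ form a geometric sequence with sum $\mathcal O(R\sqrt{L/\varepsilon})$. In case~\ref{m2}, each of them is at most $2\sqrt{L/\mu}$.
\end{proof}

\begin{remark}
The theorem bounds oracle calls, not arithmetic. Between calls the method evaluates $h_\beta$ and two moments of $\mathbb P_z$, solves \eqref{aux} and projects onto $\mathcal C$. In general these tasks are harder than a proximity operator of $g$ or $h$. If $Y$ is a box and $\psi$ is affine, the integrals have closed forms and $\Sigma(z)$ is diagonal.
\end{remark}

\subsection{Optimality}

Let $\mathcal N(\varepsilon)$ be the least number of calls with which a deterministic method finds an $\varepsilon$-solution of every instance of Problem~\ref{p1} with given $\HH,m,L,R,G,D$. The lower bound below is Nemirovski's classical argument \cite{Nem92}. We include it to make the dependence on $m$ explicit.

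\begin{theorem}\label{opt}
There are absolute constants $c,C>0$ such that, if $\HH$ is infinite-dimensional and $0<\varepsilon<\Omega$, then
\[
c\Big(R\sqrt{\tfrac L\varepsilon}+\min\Big\{m,\frac{GDR}\varepsilon\Big\}\Big)\le1+\mathcal N(\varepsilon)\le C\Big(R\sqrt{\tfrac L\varepsilon}+\min\Big\{m\Lambda^7,\frac{GDR}\varepsilon\Big\}\Big).
\]
\end{theorem}

\begin{proof}
For the upper bound we combine Theorem~\ref{main} with \eqref{old1}. To check \eqref{old1} for nonlinear $M$, fix $\dot y\in Y$ and add $\varepsilon\norm{y-\dot y}^2/(2D^2)$ to $\psi$. This changes $F$ by at most $\varepsilon/2$, and it makes the maximizer $y$ a $(GD^2/\varepsilon)$-Lipschitz function of $x\in\dom g$. The modified function $f+h\circ M$ is convex, and its gradient is Lipschitz on $\dom g$ with constant $L'=L+G^2D^2/\varepsilon$. The accelerated proximal gradient method of \cite{Tseng} stays in $\dom g$ and has error $\mathcal O(L'R^2/k^2)$ after $k$ gradients, each of which costs two calls. This gives \eqref{old1}.

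For the lower bound, first consider a deterministic method that makes $k$ queries $(x_t,y_t)\mapsto(Ux_t,U^*y_t)$ to a linear operator $U\colon\HH\to\RR^p$ with $p\ge2k+1$, and then outputs $x_{k+1}$. Fix a unit vector $u_1\in\RR^p$. At query $t$, choose a unit vector $v_t$ orthogonal to $x_1,\dots,x_t,v_1,\dots,v_{t-1}$, and a unit vector $u_{t+1}$ orthogonal to $y_1,\dots,y_t,u_1,\dots,u_t$. After the output, choose $v_{k+1}$ by the same rule, and set
\[
U=\sum_{j=1}^{k+1}\Pair{v_j}{\cdot}(u_j-u_{j+1}),\qquad u_{k+2}=0.
\]
The answer to query $t$ involves only vectors chosen by then, so the construction is consistent. We have $\norm U\le2$. With $\sigma=R/(2\sqrt{k+1})$, the point $x^\star=\sigma\sum_jv_j$ has norm $R/2$ and satisfies $Ux^\star=\sigma u_1$. On the other hand, $\Pair{Ux_{k+1}-\sigma u_1}{\sum_ju_j}=-\sigma$, so
\begin{equation}\label{resid}
\norm{Ux_{k+1}-\sigma u_1}\ge\frac R{2(k+1)}.
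\end{equation}

Now let $N=\mathcal N(\varepsilon)$. Let $g$ be the indicator of the centered ball of radius $R/2$, let $Y$ be the centered ball of radius $D/2$, and let $\psi=0$. If $m\ge2N+1$, take $k=N$, $p=m$, $f=0$ and $M(x)=\frac G2(Ux-\sigma u_1)$. Then \eqref{resid} gives $\varepsilon\ge GDR/(8(N+1))$. Otherwise $N\ge m/2$. In both cases,
\[
N+1\ge\tfrac18\min\{m,GDR/\varepsilon\}.
\]
Next take $M=0$ and $f(x)=\frac L8\norm{Ux-\sigma u_1}^2$. One call is simulated by two queries to $U$, so \eqref{resid} with $k=2N$ gives $\varepsilon\ge LR^2/(32(2N+1)^2)$. Hence $N+1\ge\frac1{12}R\sqrt{L/\varepsilon}$. Averaging the two bounds completes the proof.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Smooth convex constraints}

Let $\KK\subset\RR^m$ be a closed convex cone with dual cone $\KK^*$, and consider
\begin{equation}\label{cons}
P^\star=\min_{x\in\HH}\big\{f(x)+g(x)\;:\;M(x)\in-\KK\big\}.
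\end{equation}
We call $y^\star\in\KK^*$ a multiplier if $f+g+\Pair{y^\star}{M(\cdot)}\ge P^\star$ on $\HH$.

\begin{corollary}\label{cor}
Suppose that \eqref{cons} has a solution and a multiplier of norm at most a known $r>0$. Suppose that the assumptions of Problem~\ref{p1} hold with $Y=\{y\in\KK^*:\norm y\le2r\}$, $\psi=0$ and $D=4r$, and let $0<\varepsilon<\Omega$. Then $\mathcal O(R\sqrt{L/\varepsilon}+m\Lambda^7)$ calls suffice to find $x$ with
\[
|f(x)+g(x)-P^\star|\le\varepsilon\qquad\text{and}\qquad\dist(M(x),-\KK)\le\varepsilon/r.
\]
If $\varphi_y+g$ is $\mu$-strongly convex for all $y\in Y$, with $\mu>0$ known, then $\mathcal O(\sqrt{L/\mu}\,\log(2\Omega/\varepsilon)+m\Lambda^7)$ calls suffice.
\end{corollary}

\begin{proof}
Here $h=2r\dist(\cdot,-\KK)$. Since $2y^\star\in Y$, we have $f+g-P^\star\ge-\frac12h\circ M$. Thus $F\ge P^\star+\frac12h\circ M$ and $F^\star=P^\star$. An $\varepsilon$-solution $x$ therefore has $h(M(x))\le2\varepsilon$, and both inequalities follow. In the strongly convex case $F$ is $\mu$-strongly convex, so Theorem~\ref{main}\ref{m2} applies.
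\end{proof}

For $\KK=\RR^m_+$, let $f$ and the $M_i$ be convex, with gradients that are $L_f$- and $L_i$-Lipschitz. Then one may take $L=L_f+2r(\sum_iL_i^2)^{1/2}$. For strongly convex $f$ this is the problem studied in \cite{Xu}. Given a multiplier bound, Corollary~\ref{cor} replaces the product $m\sqrt\kappa$ obtained there by the sum $m+\sqrt\kappa$, with $\kappa=L/\mu$ and up to logarithms. The price is more work between calls.

\subsection{Worst case over several losses}

Let $M_1,\dots,M_m$ be convex with $L$-Lipschitz gradients, and consider the minimization of $g+\max_iM_i$, where $\dom g$ has diameter at most $R$. Problem~\ref{p1} applies with $f=0$ and $Y$ the simplex. The size of the gradients enters Theorem~\ref{main} only through $\Lambda$. Whenever $m\Lambda^7\le R\sqrt{L/\varepsilon}$, the number of calls is of the same order as for a single smooth function.

A typical instance is $M_i(x)=\sum_jp_{ij}\,l_j(\Pair{a_j}x)$, where the $l_j$ are smooth convex losses and the rows of $(p_{ij})$ are $m$ nonnegative weightings of one data set. A call then takes two products with the data matrix and two with $(p_{ij})$. Computing the Jacobian row by row takes $m$ products with the data matrix.

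\section{Conclusion}

When the functions $f+\Pair y{M(\cdot)}$ are smooth and convex and $g$ and $h$ are known, the accelerated cost of the primal variable and the dimension of the dual variable add, up to a polylogarithmic factor on the latter. The reason is that the decrease of the smoothed objective pays for every update of the old gradients. Our results concern oracle complexity, and we report no numerical experiments. We have not tried to optimize the power of $\Lambda$. It remains open whether the same bound can be reached with iterations as cheap as those of \cite{NFC}. Our proof also uses that the coupling is affine in $y$, so it does not cover general convex-concave couplings.

\begin{thebibliography}{99}
\bibitem{Xu} Y. Xu. First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. \emph{SIAM J. Optim.}, 32, 2022. arXiv:2010.02282.
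\end{thebibliography}

\end{document}
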